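# From Optimization to Statistical Learning to Online Learning: Near Optimal Reductions in the General Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

In Vapnik's general setting, a problem can be learnable although uniform convergence and empirical risk minimization (ERM) both fail. We ask how optimization, statistical learning and online learning are related once these tools are gone. The results hold for every bounded loss on a finite instance space $\mathcal Z$, and the statistical bounds depend on $|\mathcal Z|$ only through logarithms.

I. Statistical learning reduces to optimization. We give one explicit rule that accesses the problem through polynomially many calls to a weighted ERM oracle. Up to logarithmic factors, it matches the sample size and accuracy of every learning rule, efficient or not.

II. Online learning costs at most one more factor of $1/\epsilon$. If $n\ge1/\epsilon$ i.i.d. examples give excess risk $\epsilon$, then the minimax average regret after $T$ adversarial rounds is $\tilde O(\epsilon+n/T)$. A statistical rate $n^{-1/q}$ therefore implies an online rate $\tilde O(T^{-1/(q+1)})$. We show that this exponent is optimal for every $q\ge2$.

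## 1 Introduction

A loss function $\ell(h,z)$ defines three tasks: minimizing the loss on given data, minimizing the expected loss from an i.i.d. sample, and minimizing regret against an adversary. In classification and regression, uniform convergence ties them together. A single optimization call is a near optimal statistical learner, and on a finite domain the online rate is essentially the statistical rate.

Sridharan's thesis [1], building on [2], shows that this picture breaks down in the general setting, where ERM can fail on learnable problems. It gives a generic rule that learns whenever learning is possible. However, that rule searches over all maps from samples to distributions on hypotheses, and it squares the sample size. The thesis asks for a generic rule of a simple form [1, §3.8]. Its second part shows that online learning is as easy as statistical learning for most convex problems, which leaves the general comparison open. We address both questions for finite instance spaces.

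### 1.1 Main Contributions

1. **Statistical learning (Section 3).** We give a generic rule that runs in polynomial time given an ERM oracle. It is minimax optimal up to logarithms on every problem, including problems with fast rates (Theorem 5).
2. **Online learning (Section 4).** We prove a converse to online-to-batch conversion (Theorem 7) and a matching lower bound (Theorem 8). In particular, a statistical rate $n^{-1/2}$ guarantees the online rate $T^{-1/3}$ up to logarithms, and no better.

Section 2 fixes notation, Section 5 contains the detailed proofs, and Section 6 lists open questions.

### 1.2 Bibliographic Notes

The failure of ERM was sharpened in [3, 4]. Reductions from learning to ERM or refutation oracles are known for particular supervised losses. Those of [5, 6, 7] lose polynomial factors in sample size, and bagging attains optimal rates for adversarially robust classification [8, 9]. These reductions use label structure and produce improper predictors. Ours applies to any bounded loss and outputs a distribution on the given class.

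For classification and regression on finite or smoothed domains, online and statistical rates agree up to logarithms [1, §4.7], [10, 11]. For a general loss, the standard conversion treats the learner's outputs on all $|\mathcal Z|^n$ samples as experts. This gives regret $\epsilon+\sqrt{n\log|\mathcal Z|/T}$, hence the rate $T^{-1/(q+2)}$.

Several ingredients are borrowed. Lemma 1 sharpens the Main Converse Lemma of [1], using the resampling device of [1, §8.1]. The quantity it bounds is the classical bias of the sample average approximation [12]. Perturbing an optimizer to stabilize it is the idea of [13], and Poisson samples of synthetic points are used for this purpose in [14]. Refitting with the test point included comes from conformal prediction [15]. The online analysis combines minimax duality [16, 1] with chaining.

## 2 Preliminary Setup and Notations

The instance space $\mathcal Z$ is finite with $|\mathcal Z|\ge2$, and $\ell:\mathcal H\times\mathcal Z\to[0,1]$. We assume that the set of loss vectors $\ell(h,\cdot)$ is closed, so that minimizers exist. Let $\mathcal K\subset[0,1]^{\mathcal Z}$ be its convex hull. As in [1, §3.6], rules may be randomized, and we identify a distribution on $\mathcal H$ with its mean loss vector in $\mathcal K$.

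Measures are nonnegative vectors indexed by $\mathcal Z$, and $|\mu|$ denotes total mass. Products, $\vee$ (maximum) and $\wedge$ (minimum) act coordinatewise. The letter $C$ denotes universal constants. Define
$$\phi(\mu)=\min_{f\in\mathcal K}\langle f,\mu\rangle .$$
This function is concave, monotone, positively homogeneous and superadditive. An **ERM oracle** is any fixed map that takes a measure $\mu$ and returns a hypothesis attaining $\phi(\mu)$, together with its loss vector.

The minimax excess risk is
$$\mathcal V^{\rm iid}_n=\inf_{\mathbf A:\mathcal Z^n\to\mathcal K}\ \sup_{\mathcal D}\ \Big(\mathbb E_{S\sim\mathcal D^n}\langle\mathbf A(S),\mathcal D\rangle-\phi(\mathcal D)\Big).$$
The value $\mathcal V_T$ of the online game is the minimax expected regret over $T$ rounds, divided by $T$. By the minimax theorem of [1, §4.2] (see also [16]),
$$\mathcal V_T=\sup\ \frac1T\,\mathbb E\Big[\sum_{t=1}^T\phi(p_t)-\phi\Big(\sum_{t=1}^T\delta_{z_t}\Big)\Big].\tag{1}$$
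The supremum is over joint laws of $(z_1,\dots,z_T)$, and $p_t$ is the law of $z_t$ given the past.

We write $\xi\sim{\rm Poi}(\nu)$ when the counts $\xi(z)$ are independent Poisson variables with means $\nu(z)$. For bounded $F$,
$$\mathbb E[F(\xi)\,\xi(z)]=\nu(z)\,\mathbb E F(\xi+\delta_z).\tag{2}$$

## 3 Statistical Learning: A Generic Rule from Optimization

### 3.1 Learnability and the Training Error

We use one consequence of learnability: the minimal training error cannot be too optimistic. For real $n>0$, let
$$\beta_n=\sup_{|\mu|\le1}\Big(\phi(\mu)-\mathbb E_{\xi\sim{\rm Poi}(n\mu)}\,\phi(\xi/n)\Big).$$
Then $0\le\beta_n\le1$, and $n\beta_n$ is nondecreasing in $n$ by homogeneity.

**Lemma 1.** For all integers $n,s\ge1$, we have $\beta_n\le42\,(s\,\mathcal V_n^{\rm iid}+2^{-s})$.

**Lemma 2.** Let $\xi_1,\dots,\xi_k$ be independent Poisson measures on $\mathcal Z$. Fix functions $\alpha_i:\mathcal Z\to[0,M]$ and a measure $r$, and put $X=r+\frac1n\sum_i\alpha_i\xi_i$. If $|\mathbb EX|\le M$, then
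$$\phi(\mathbb EX)\le\mathbb E\phi(X)+M\beta_n .$$

### 3.2 The Bracketing Rule

A **bracket** is a pair of functions $0\le a\le b\le1$ on $\mathcal Z$. Its width is $w=b-a$. It defines the convex objective
$$J(f;\mu)=\langle f\vee a,\mu\rangle+\|(f-b)_+\|_\infty,\qquad G(\mu)=\min_{f\in\mathcal K}J(f;\mu).$$
Losses below $a$ earn no reward, and losses above $b$ are penalized. Write $\bar f=(f\vee a)\wedge b$. The **cost** of the bracket under $\mathcal D$ is
$$\Delta=G(\mathcal D)-\phi(\mathcal D)\ge0 .$$

A narrow bracket of small cost identifies a good hypothesis. The rule starts from the trivial bracket and narrows it.

> **Bracketing rule.** The inputs are $n\ge1$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. Set
> $$R=\lceil4\log(|\mathcal Z|/\gamma)\rceil,\quad m=\lceil32\log(8R|\mathcal Z|/\delta)\rceil,\quad\eta=\gamma/(3n),\quad a\equiv0,\quad b\equiv1 .$$
> For at most $R$ rounds, while the active set $A=\{z:w(z)>16R\gamma\}$ is nonempty:
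>
> 1. Let $p$ be the multiple of counting measure on $A$ with $\langle w,p\rangle=16\gamma$. Let $f_\xi$ denote an $\eta$-approximate minimizer of $J(\cdot\,;p+\xi/n)$ over $\mathcal K$.
> 2. Draw independent $\xi_1,\dots,\xi_m\sim{\rm Poi}(n(\mathcal D+p))$. Each consists of ${\rm Poisson}(n)$ fresh examples and ${\rm Poisson}(n|p|)$ uniform points of $A$.
> 3. For $z\in A$, compute $\widehat{\rm out}(z)=\frac1m\sum_i\bar f_{\xi_i}(z)$ and $\widehat{\rm in}(z)=\frac1m\sum_i\bar f_{\xi_i+\delta_z}(z)$.
> 4. On $A$, replace the bracket by $b'=b\wedge(\widehat{\rm out}+w/8)$ and $a'=b'\wedge\big(a\vee(\widehat{\rm in}-w/8)\big)$.
>
> Return an $\eta$-approximate minimizer of $\|(f-b)_+\|_\infty$ over $\mathcal K$.

The new upper end estimates the loss at $z$ when $z$ is not added to the sample. The new lower end estimates the loss at $z$ when it is added. Their difference measures the instability of the optimizer at $z$. The next lemma shows that the synthetic points make this instability small on average over $A$, and that the update is nearly free.

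**Lemma 3.** Let $n\ge1$ and $\beta_n\le\gamma$. Fix a bracket of cost $\Delta$ and a measure $p$ with $|p|\le1/2$. For $\xi\sim{\rm Poi}(n(\mathcal D+p))$, define
$${\rm out}(z)=\mathbb E\bar f_\xi(z),\qquad{\rm in}(z)=\mathbb E\bar f_{\xi+\delta_z}(z).$$
Then:

(i) $\langle|{\rm out}-{\rm in}|,p\rangle\le4\gamma$.

(ii) Every bracket with $a'\le{\rm in}$ and $b'\ge{\rm out}$ has cost at most $(1+2|p|)\Delta+2\langle w,p\rangle+3\gamma$.

**Proposition 4.** Suppose $\beta_n\le\gamma$. For every $\mathcal D$, with probability at least $1-\delta$, the rule draws at most $3Rmn$ real and synthetic points and returns $\hat f$ with
$$\langle\hat f,\mathcal D\rangle-\phi(\mathcal D)\le300R\gamma .$$
Given an ERM oracle, its expected running time is polynomial in $|\mathcal Z|$, $n$, $1/\gamma$ and $\log(1/\delta)$.

### 3.3 Main Result: Learning Reduces to Optimization

**Theorem 5.** There is a single algorithm with the following property. It is given $\mathcal Z$, an ERM oracle, an integer $n\ge1$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. Put $\Lambda=\log(|\mathcal Z|/\epsilon)$.

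On every problem with $\mathcal V^{\rm iid}_n\le\epsilon$ and every $\mathcal D$, with probability at least $1-\delta$, the algorithm uses at most $Cn\Lambda(\Lambda+\log\frac1\delta)$ examples and outputs a distribution on $\mathcal H$ with excess risk at most $C\epsilon\Lambda\log\frac1\epsilon$. Its expected running time is polynomial in $|\mathcal Z|$, $n$, $1/\epsilon$ and $\log(1/\delta)$.

*Proof.* Let $s=\lceil\log_2(1/\epsilon)\rceil$ and $\gamma=\min\{1,42(s+1)\epsilon\}$. Lemma 1 gives $\beta_n\le\gamma$. Apply Proposition 4. ∎

Polynomial dependence of the running time on $|\mathcal Z|$ is unavoidable for rules that output mixtures of oracle answers. Let $\mathcal H$ consist of $\mathcal Z$ and all its subsets of size at most $|\mathcal Z|/2$, with loss $\mathbf 1\{z\notin h\}$. Then $\mathcal V_n^{\rm iid}=0$. The oracle may answer every query supported on at most half of $\mathcal Z$ with that support. So under the uniform distribution, excess risk below $1/2$ requires a query that lists more than half of $\mathcal Z$.

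## 4 Online Learning: The Price of Adversarial Data

### 4.1 One-Sided Covers

A learnable class need not have small covers in the usual sense, since uniform convergence can fail. It does have small one-sided covers, and one cover serves all distributions.

**Lemma 6.** Let $n\ge1$ and $\gamma\in(0,1]$ with $\beta_n\le\gamma$. There is a set $F\subset\mathcal K$ with $\log|F|\le Cn\log^3(|\mathcal Z|/\gamma)$ and the following property. For every $\mathcal D$ and every $f^\star\in\mathcal K$, some $f\in F$ satisfies
$$\langle(f-f^\star)_+,\mathcal D\rangle\le C\gamma\log(|\mathcal Z|/\gamma).$$

When $f^\star$ is optimal for $\mathcal D$, this approximation is automatically two-sided, which makes chaining possible.

### 4.2 Main Result: Batch-to-Online Conversion

**Theorem 7.** If $\mathcal V_n^{\rm iid}\le\epsilon$ and $\epsilon\ge1/n$, then for every $T$,
$$\mathcal V_T\le C\log^4(|\mathcal Z|T)\,\Big(\epsilon+\frac nT\Big).$$

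Some dependence on $|\mathcal Z|$ is necessary, as threshold classifiers show.

### 4.3 Lower Bound

**Theorem 8.** Let $\epsilon\in(0,1/4]$, let $k\ge1/\epsilon$ be an integer, and let $T=\lfloor k/(2\epsilon)\rfloor$. There is a problem with $|\mathcal Z|\le CT^4$ such that
$$\mathcal V_n^{\rm iid}\le C\epsilon\min\Big\{1,\sqrt{\tfrac{k\log T}{n}}\Big\}\quad\text{for all }n\le T,\qquad\text{but}\qquad\mathcal V_T\ge\frac{\epsilon}{16}.$$

**Corollary 9.** Let $q\ge1$ and $V\ge1$. If $\mathcal V^{\rm iid}_n\le Vn^{-1/q}$ for all $n\le T$, then
$$\mathcal V_T\le CV\log^4(|\mathcal Z|T)\,T^{-1/(q+1)} .$$
For each $q\ge2$ and arbitrarily large $T$, some problem with $|\mathcal Z|\le CT^4$ satisfies the hypothesis with $V=C\sqrt{\log T}$ and has $\mathcal V_T\ge T^{-1/(q+1)}/C$.

*Proof.* For the upper bound, take $n=\lceil T^{q/(q+1)}\rceil$ in Theorem 7. For the lower bound, take $\epsilon=k^{-1/q}$ in Theorem 8 and use $\min\{1,\sqrt x\}\le x^{1/q}$. ∎

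## 5 Detailed Proofs

### 5.1 Proofs for Section 3

**Proof of Lemma 1.** Put $N=2n$ and $\kappa=s\mathcal V^{\rm iid}_n+2^{-s}$. Let $\hat{\mathcal D}_k$ denote the empirical distribution of $k$ independent draws from $\mathcal D$.

*Step 1: $\phi(\mathcal D)-\mathbb E\phi(\hat{\mathcal D}_N)\le\kappa$ for every $\mathcal D$.*

Draw $z_1,\dots,z_N$ from $\mathcal D$. For $I\subset[N]$, let
$$\mu_I=\frac1N\Big(\sum_{i\in I}\delta_{z_i}+(N-|I|)\mathcal D\Big),\qquad g(|I|)=\mathbb E\phi(\mu_I).$$
Generate a sample $S$ of size $n$ from $\mu_I$ by drawing $n$ uniform indices. An index $i\in I$ yields $z_i$, and any other index yields a fresh draw from $\mathcal D$. Let $I'\subset I$ be the set of indices of $I$ that were drawn, so that $\mathbb E|I'|\le|I|/2$.

Given the indices and $S$, the mean of $\mu_I$ is $\mu_{I'}$. Hence every rule satisfies $\mathbb E\langle\mathbf A(S),\mu_I\rangle\ge\mathbb Eg(|I'|)$, and therefore
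$$\mathbb Eg(|I'|)\le g(|I|)+\mathcal V^{\rm iid}_n .$$
Iterate $s$ times, starting from $I=[N]$. The final set has expected size at most $2^{-s}N$. Since $g(j)\ge\phi(\mathcal D)-j/N$, the claim follows.

*Step 2: $k\,(\phi(\mathcal D)-\mathbb E\phi(\hat{\mathcal D}_k))\le14N\kappa$ for $1\le k\le N$.*

We use the Wright–Fisher process. Generation 1 consists of $N$ draws from $\mathcal D$. Each of the $N$ members of generation $i+1$ copies a uniformly random parent in generation $i$. By Step 1, the empirical distribution $\nu_i$ of generation $i$ satisfies $\mathbb E\phi(\nu_i)\ge\phi(\mathcal D)-i\kappa$.

Let $Y_i$ count the members of generation 1 that have descendants in generation $i$. Given the genealogy, $\nu_i$ is a weighted average of $Y_i$ independent point masses, so the conditional mean of $\phi(\nu_i)$ is at most $\phi(\mathcal D)$. If $Y_i\le k$, it is at most $\mathbb E\phi(\hat{\mathcal D}_k)$. To see this, pad the weights with zeros to length $k$, average over cyclic shifts, and use concavity. Thus
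$$\mathbb P(Y_i\le k)\,\big(\phi(\mathcal D)-\mathbb E\phi(\hat{\mathcal D}_k)\big)\le i\kappa .$$

The expected number of distinct parents of $y\le N$ individuals is
$$N\big(1-(1-1/N)^y\big)\le y-\frac{y(y-1)}{3N}.$$
Tracing ancestors backwards and applying Jensen's inequality, $x_i=\mathbb EY_i-1$ satisfies $x_{i+1}\le x_i-x_i^2/(3N)$. Hence $x_i\le3N/i$. For $i=\lceil6N/k\rceil\le7N/k$, Markov's inequality gives $\mathbb P(Y_i>k)\le1/2$, which proves the claim.

*Step 3.* Let $0<|\mu|\le1$ and $\xi\sim{\rm Poi}(n\mu)$. Given $|\xi|$, the points of $\xi$ are i.i.d. from $\mu/|\mu|$. Split them into $\lceil|\xi|/N\rceil$ groups of size at most $N$. Superadditivity and Step 2 give
$$n\phi(\mu)-\mathbb E\phi(\xi)\le14N\kappa\,\mathbb E\lceil|\xi|/N\rceil\le42n\kappa.\qquad∎$$

**Proof of Lemma 2.** Keep each point of $\xi_i$ located at $z$ with probability $\alpha_i(z)/M$. Add an independent ${\rm Poi}(nr/M)$ measure. The result $\xi'$ has law ${\rm Poi}(n\,\mathbb EX/M)$ and conditional mean $nX/M$. By Jensen's inequality,
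$$\mathbb E\phi(X)\ge M\,\mathbb E\phi(\xi'/n)\ge\phi(\mathbb EX)-M\beta_n.\qquad∎$$

**Duality and the oracle.** Let $(\alpha,r)$ range over $\alpha\in[0,1]^{\mathcal Z}$ and measures $r$ with $|r|\le1$. Then
$$J(f;\mu)=\max_{\alpha,r}\ \langle f,\alpha\mu+r\rangle+\langle a,(1-\alpha)\mu\rangle-\langle b,r\rangle .$$
The payoff is affine in $f$ and affine in $(\alpha,r)$. By the minimax theorem,
$$G(\mu)=\max_{\alpha,r}\ \phi(\alpha\mu+r)+\langle a,(1-\alpha)\mu\rangle-\langle b,r\rangle.\tag{3}$$

To minimize $J(\cdot\,;\mu)$, run online gradient ascent [17] on $(\alpha,r)$, and answer each iterate with the oracle's response to $\alpha\mu+r$. Every resulting payoff is at most $G(\mu)$. So the average of the answers has objective at most $G(\mu)$ plus the average regret. The domain has diameter $O(\sqrt{|\mathcal Z|})$, and the gradients have norm $O(|\mu|+\sqrt{|\mathcal Z|})$. Therefore $O(|\mathcal Z|(|\mathcal Z|+|\mu|^2)/\eta^2)$ calls give accuracy $\eta$. This deterministic procedure defines $f_\xi$. With $\mu=0$, it also computes the final output.

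**Proof of Lemma 3.** Write $\xi/n=\hat{\mathcal D}+\hat p$, where $n\hat{\mathcal D}\sim{\rm Poi}(n\mathcal D)$ and $n\hat p\sim{\rm Poi}(np)$ are independent. Let $f=f_\xi$ and $\mu=\hat{\mathcal D}+\hat p+p$.

(i) Fix the maximizer in (3) at the measure $\mathcal D+2p$ and apply Lemma 2 with $M=3$. This gives
$$G(\mathcal D+2p)\le\mathbb EG(\hat{\mathcal D}+2\hat p)+3\gamma .$$
On the other hand,
$$G(\hat{\mathcal D}+2\hat p)\le J(f;\mu)+\langle f\vee a,\hat p-p\rangle\le G(\mu)+\eta+\langle f\vee a,\hat p-p\rangle .$$
By concavity, $\mathbb EG(\mu)\le G(\mathcal D+2p)$. Combining the three inequalities,
$$\mathbb E\langle f\vee a,\,p-\hat p\rangle\le3\gamma+\eta .$$
By (2), the left side equals $\sum_zp(z)\,\mathbb Ed_z$, where
$$d_z=(f_\xi\vee a)(z)-(f_{\xi+\delta_z}\vee a)(z).$$

Adding the approximate optimality inequalities for $f_\xi$ and $f_{\xi+\delta_z}$ gives $d_z\ge-2n\eta$. Hence $|d_z|\le d_z+4n\eta$. Clipping at $b$ is a contraction, so
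$$\langle|{\rm out}-{\rm in}|,p\rangle\le3\gamma+\eta+4n\eta|p|\le4\gamma .$$

(ii) Let $G'$ be the value function of the bracket $(a',b')$, and let $(\alpha,r)$ attain $G'(\mathcal D)$ in (3). We bound the three terms separately. Lemma 2 with $M=2$ gives
$$\phi(\alpha\mathcal D+r)\le\mathbb E\langle f,\alpha\hat{\mathcal D}+r\rangle+2\gamma .$$
From $a'\le{\rm in}$, identity (2) and $b'\ge{\rm out}$ we get
$$\langle a',(1-\alpha)\mathcal D\rangle\le\mathbb E\langle\bar f,(1-\alpha)\hat{\mathcal D}\rangle,\qquad-\langle b',r\rangle\le-\mathbb E\langle\bar f,r\rangle .$$
Both $f$ and $\bar f$ are at most $f\vee a$, and $f-\bar f\le(f-b)_+$. Summing the three bounds therefore gives
$$G'(\mathcal D)\le\mathbb EJ(f;\hat{\mathcal D})+2\gamma .$$

Let $f^\star$ attain $G(\mathcal D)$. By the approximate optimality of $f$,
$$J(f;\hat{\mathcal D})\le J(f;\mu)-\langle a,p+\hat p\rangle\le J(f^\star;\mu)+\eta-\langle a,p+\hat p\rangle .$$
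The right side has mean $G(\mathcal D)+\eta+2\langle(f^\star\vee a)-a,\,p\rangle$. Since $\langle f^\star\vee a,\mathcal D\rangle\ge\phi(\mathcal D)$, we have $\|(f^\star-b)_+\|_\infty\le\Delta$. Thus $(f^\star\vee a)-a\le w+\Delta$, and (ii) follows. ∎

**Proof of Proposition 4.** In each round, $|p|\le1/R\le1/3$. Given the past, Hoeffding's inequality shows that each estimate in Step 3 is within $w(z)/8$ of its mean, except with probability $2e^{-m/32}$. So all estimates are this accurate with probability at least $1-\delta/2$. The total number of points drawn is stochastically dominated by a Poisson variable of mean $1.5Rmn$. It exceeds $3Rmn$ with probability at most $e^{-Rmn/2}\le\delta/2$. Assume that neither failure occurs.

*Width.* On $A$, the new width satisfies $w'\le|{\rm out}-{\rm in}|+w/2$. By Lemma 3(i),
$$\langle w',p\rangle\le12\gamma=\tfrac34\langle w,p\rangle .$$
Inactive points stay inactive, so the total width of the active points shrinks by a factor $3/4$ in each round. Since $|\mathcal Z|(3/4)^R\le\gamma$, no point is active at the end. The final bracket has $w\le16R\gamma$ everywhere.

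*Cost.* Each update satisfies $a'\le{\rm in}$ and $b'\ge{\rm out}$ on all of $\mathcal Z$. Lemma 3(ii) gives
$$\Delta'\le(1+2/R)\Delta+35\gamma .$$
Initially $\Delta=0$, so at the end $\Delta\le35e^2R\gamma\le259R\gamma$.

*Output.* Let $f^\star$ attain $G(\mathcal D)$ for the final bracket. Then
$$\langle\hat f,\mathcal D\rangle\le\langle b,\mathcal D\rangle+\|(f^\star-b)_+\|_\infty+\eta\le G(\mathcal D)+16R\gamma+\eta\le\phi(\mathcal D)+300R\gamma .$$
The rule solves at most $Rm(|\mathcal Z|+1)+1$ programs, each with $\mathbb E|\mu|^2\le C$. This gives the running time. ∎

### 5.2 Proofs for Section 4

**Proof of Lemma 6.** Let $\mathcal Y$ be the set of multiples of $1/\lceil1/\gamma\rceil$ in $[0,1]$. Consider the auxiliary problem with hypothesis set $\mathcal K$, instance space $\mathcal Z\times\mathcal Y$ and loss $f(z)\vee y$. Write a measure on $\mathcal Z\times\mathcal Y$ as a family $(\mu_y)$ of measures on $\mathcal Z$. By the minimax theorem, its optimal value is
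$$\max_{\alpha_y\in[0,1]^{\mathcal Z}}\ \phi\Big(\sum_y\alpha_y\mu_y\Big)+\sum_yy\,|(1-\alpha_y)\mu_y| .$$
Fixing the maximizer and applying Lemma 2 with $M=1$ shows that the auxiliary problem also has $\beta_n\le\gamma$.

Run the bracketing rule on the auxiliary problem with $\delta=1/2$. Both $R$ and $m$ are at most $C\log(|\mathcal Z|/\gamma)$. The output is a distribution on $\mathcal K$, determined by the points drawn. Let $F$ be the set of barycenters of the outputs of all runs that draw at most $3Rmn$ points. Such a run is described by a string of at most $4Rmn$ points and separators. Hence
$$|F|\le(|\mathcal Z||\mathcal Y|+2)^{4Rmn}.$$

Given $\mathcal D$ and $f^\star$, let $y(z)$ be $f^\star(z)$ rounded up to $\mathcal Y$. Under the law of $(z,y(z))$, the optimal auxiliary risk is $\langle y,\mathcal D\rangle$. Proposition 4 and the convexity of the auxiliary loss give some $f\in F$ with $\langle(f-y)_+,\mathcal D\rangle\le300R\gamma$. Finally, $y\le f^\star+\gamma$. ∎

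**Proof of Theorem 7.** We may assume $n\le T$, so that $\epsilon\ge1/T$. Put $\Lambda=\log(|\mathcal Z|T)$. Lemma 1 with $s=1+\lceil\log_2T\rceil$ gives $\beta_n\le\gamma:=C\Lambda\epsilon$, where $\gamma\ge\epsilon$. We may assume $\gamma\le1$.

Let $\gamma_j=2^j\gamma$ and $n_j=2^{-j}n$ for $0\le j\le j_*$, where $j_*\le C\Lambda$ is the largest index with $\gamma_{j_*}\le1$. Then $n_j\ge n\gamma\ge1$. Also $\beta_{n_j}\le\gamma_j$, because $n\beta_n$ is nondecreasing. Lemma 6 gives sets $F_j$ with $\log|F_j|\le Cn_j\Lambda^3$. Put $F_{j_*+1}=\{0\}$.

Fix a joint law in (1), and define
$$M(g)=\sum_t\big(\langle g,p_t\rangle-g(z_t)\big),\qquad Q(g)=\sum_tg(z_t)^2 .$$
Let $\|g\|_\infty\le1$ and $0<\lambda\le1/2$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$, applied round by round, gives $\mathbb E\exp(\lambda M(g)-\lambda^2Q(g))\le1$. So for a fixed finite set $\mathcal G$ of such functions,
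$$\mathbb E\max_{g\in\mathcal G}\big(M(g)-\lambda Q(g)\big)\le\frac{\log|\mathcal G|}{\lambda}.\tag{4}$$

Let $\mathcal D$ be the empirical distribution of the realized sequence, and let $f^\star$ attain $\phi(\mathcal D)$. Choose $f_j\in F_j$ by Lemma 6, and let $f_{j_*+1}=0$. For $j\le j_*$, optimality of $f^\star$ gives $\langle f_j-f^\star,\mathcal D\rangle\ge0$. Therefore
$$\langle|f_j-f^\star|,\mathcal D\rangle\le2\langle(f_j-f^\star)_+,\mathcal D\rangle\le C\Lambda\gamma_j .$$
The links $g_j=f_j-f_{j+1}$ thus satisfy $Q(g_j)\le CT\Lambda\gamma_j$. For the last link this holds because $\gamma_{j_*}>1/2$.

Since $\phi(p_t)\le\langle f_0,p_t\rangle$,
$$\sum_t\phi(p_t)-T\phi(\mathcal D)\le M(f_0)+CT\Lambda\gamma=\sum_{j=0}^{j_*}M(g_j)+CT\Lambda\gamma .$$
Apply (4) to $\mathcal G=F_j-F_{j+1}$ with $\lambda=2^{-j-1}$. This gives
$$\mathbb EM(g_j)\le C(T\Lambda\gamma+n\Lambda^3).$$
Sum over $j$ and divide by $T$. ∎

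**Proof of Theorem 8.** In the problem we construct, a hypothesis is a path in a binary tree. It earns small rewards on instances that describe its prefixes, but only by committing to the next bit, where a mistake is expensive. An adversary can exploit these commitments one at a time. In an i.i.d. sample, the descriptions leave only a few paths competitive.

*The lists.* Let $d=8k$ and $M=(200dT)^2$. Note that $T\ge2k\ge8$. Give each binary string $u$ with $|u|<k$ a list $N(u)$ of $d$ independent uniform symbols from $[M]$. For $|v|\le k$, let $N[v]$ be the set of symbols in the lists of the proper prefixes of $v$.

For $U\subset[M]$, call $v$ **$U$-supported** if every proper prefix $u$ of $v$ satisfies
$$\sum_{u\preceq u'\prec v}|N(u')\cap U|\ \ge\ |v|-|u| .$$
We claim that the following two properties hold with positive probability.

(a) If $|v|\le|u|<k$, then $N(u)$ contains at least $3d/4$ distinct symbols outside $N[v]$.

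(b) If $|U|\le2T$, then at most $12T$ strings are $U$-supported.

For (a), reveal the entries of $N(u)$ one at a time. Each falls in $N[v]$ or repeats an earlier entry with probability at most $(k+1)d/M\le2^{-16}$. A given pair thus fails with probability at most $2^d2^{-4d}$. There are at most $4^{k}$ pairs, so (a) fails with probability less than $1/2$.

For (b), we may take $|U|=2T$. Suppose the paths from the root to the supported strings form a subtree with $L$ edges. Add these paths one at a time, and apply the support inequality to each new final segment. A node is the parent of at most two edges. So the lists of the at most $L$ internal nodes contain at least $L/2$ entries in $U$.

For a fixed $U$ and a fixed subtree, the binomial tail bound shows that this has probability at most $(4edT/M)^{L/2}$. There are at most $4^L$ subtrees with $L$ edges that contain the root, and at most $M^{2T}$ sets $U$. Hence (b) fails with probability at most
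$$M^{2T}\sum_{L\ge12T}\Big(\frac{64edT}M\Big)^{L/2}\le M^{2T}\sum_{L\ge12T}M^{-L/4}<\frac12 .$$
Fix lists satisfying (a) and (b).

*The problem.* The instances are the symbols $s\in[M]$ and the bets $(j,x)\in[k]\times\{0,1\}$. A hypothesis is a pair $(v,B)$ with $|v|\le k$, $B\subset[M]$ and $|v|+|B|\le d$. Its loss is the sum of three terms:

- a size term $\epsilon(|v|+|B|)/d$, on every instance;
- $\epsilon\,\mathbf 1\{s\notin N[v]\cup B\}$, on a symbol $s$;
- $g_v(j,x)=\mathbf 1\{j\le|v|,\ v_j\ne x\}$, on a bet $(j,x)$.

We set $g_v=0$ on symbols. The loss lies in $[0,2]$, and we halve it at the end.

*Online lower bound.* The adversary keeps a string $u$, initially empty. While $|u|<k$, it plays as follows. With probability $\epsilon$, it presents the bet $(|u|+1,x)$ for a fair bit $x$ and appends $x$ to $u$. Otherwise it presents a uniform entry of $N(u)$. Once $|u|=k$, it always presents $(1,u_1)$.

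While $|u|<k$, every hypothesis has conditional expected loss at least $\epsilon/2$. If $|v|>|u|$, the bet alone contributes this much. If $|v|\le|u|$, property (a) gives a loss of at least
$$\frac{\epsilon|B|}d+(1-\epsilon)\,\epsilon\Big(\frac34-\frac{|B|}d\Big)\ge\frac\epsilon2 .$$
By Markov's inequality, $|u|$ reaches $k$ within $T$ rounds with probability at most $1/2$. Hence $\mathbb E\phi(p_t)\ge\epsilon/4$ in every round.

Let $v$ be any string of length $k$ that extends the final $u$. The hypothesis $(v,\emptyset)$ pays only its size term $\epsilon/8$ in each round. By (1), the value is at least $\epsilon/8$, which is $\epsilon/16$ after halving.

*Statistical upper bound.* The hypothesis $(\emptyset,\emptyset)$ has loss at most $\epsilon$ everywhere, so $\mathcal V_n^{\rm iid}\le\epsilon$. It remains to treat $n\le T$ with $\lambda:=\sqrt{k\log T/n}\le1/2$.

Let $(\hat v,\hat B)$ be an empirical minimizer. Its expected excess risk is at most the expected gap between its risk and its training loss. The size term contributes nothing to this gap. The symbol term has range $\epsilon$ and $\log|\mathcal H|\le Ck\log T$, so it contributes at most $C\epsilon\lambda$.

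For the bet term, draw a ghost sample $z_1',\dots,z_n'$, and let $U$ be the set of symbols in the two samples. We claim that $\hat v$ is $U$-supported. Otherwise, cut $\hat v$ back to a violating prefix $u$ and add $(N[\hat v]\setminus N[u])\cap U$ to $\hat B$. This strictly decreases the size term and increases no other training loss, a contradiction.

The set $U$ is unchanged by swapping $z_i$ with $z_i'$. Symmetrization, property (b) and the bound $\cosh t\le e^{t^2/2}$ therefore give
$$\mathbb E\max_{v\ U\text{-supported}}\ \sum_{i=1}^n\big((1-\lambda)g_v(z_i')-(1+\lambda)g_v(z_i)\big)\le\frac{\log(12T)}{2\lambda}.$$
Here we used $(g_v(z_i')-g_v(z_i))^2\le g_v(z_i')+g_v(z_i)$.

The training loss of the minimizer is at most $\epsilon$. So the bet term contributes at most
$$4\lambda\epsilon+\frac{\log(12T)}{\lambda n}\le4\lambda\epsilon+\frac{C\lambda}k\le C\epsilon\lambda.\qquad∎$$

## 6 Discussion

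ERM can fail in the general setting, yet the ability to perform it suffices for learning at the optimal rate up to logarithms. Stability enters in a different way than in [1]. The optimizer needs to be stable only on synthetic points of our choosing, and the bracket carries that progress to the next round. For online learning, the agreement of rates seen in supervised problems fails in general, and the worst-case loss is a factor $1/\epsilon$ in the number of rounds, up to logarithms.

We have not optimized the powers of the logarithms. If an infinite instance space has a finite net in the metric $\sup_h|\ell(h,z)-\ell(h,z')|$, the upper bounds apply after rounding to that net, with an additive error of twice its radius. Two questions remain.

**Question 1.** Can a polynomial-time oracle rule avoid the $\log|\mathcal Z|$ factors in Theorem 5?

**Question 2.** Theorem 7 gives no efficient strategy, and optimization oracles are known to be less powerful online than in the statistical setting [18]. Can its bound be attained in time polynomial in $|\mathcal Z|$ and $T$, given an ERM oracle?
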